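\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[a4paper,margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}
\title{\bf Rigidity of Finite-Rank Decompositions of Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Positive and monotone trajectories can be summarized linearly, through principal components, or intrinsically, through a size and the quantile function of a shape. We show that the two descriptions exclude each other: only finitely many distributions on a compact interval have their distribution function in one given finite-dimensional space and their quantile function in another. Behind this lies a rigidity theorem for arbitrary continuous trajectories without flat stretches. Suppose that a random curve splits into an amplitude and a time warp, each with finitely many principal components, and that the scores have a joint density. Then this splitting is unique up to a nonrandom change of time, and every other splitting has strictly larger total rank. The ranks and eigenfunctions are arbitrary and unknown, and no differentiability, landmarks or independence are required. A minimum-rank estimate recovers both ranks and both components from dense noisy measurements. Under a differentiability condition it aligns all but an arbitrarily small fraction of the subjects at the rate at which the curves themselves are recovered.
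\end{abstract}

\noindent{\bf Keywords:} amplitude and phase, identifiability, Karhunen--Lo\`eve expansion, registration, size-shape decomposition, Wasserstein space.

\section{Introduction}

The standard summary of a sample of curves is a truncated Karhunen--Lo\`eve expansion (Hsing and Eubank, 2015). Truncation can destroy positivity or monotonicity. For this reason Kundu and M\"uller (2024) replace a constrained trajectory by a Euclidean size and a probability distribution, its shape. Shapes are compared in the Wasserstein metric, so that means and regressions are computed from quantile functions. One would like to know whether this is merely a second choice of coordinates, or whether a population of curves itself determines the coordinates in which it is simple.

The question belongs to a more general one. Write a trajectory as $Y=X\circ H^{-1}$, with an amplitude $X$ and a time warp $H$. The linear approach takes $H$ to be the identity. For monotone data, the size-shape approach takes $X$ to be a straight line and $H$ to be the quantile function; compare Liu and M\"uller (2004) and Panaretos and Zemel (2016). Infinitely many decompositions lie between these two, and the lack of identifiability is a basic difficulty of curve registration (Marron et al., 2015).

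Existing remedies use landmarks (Kneip and Gasser, 1992), a preferred metric (Tucker, Wu and Srivastava, 2013), or an amplitude that is close to, or a multiple of, a single template (Gervini and Gasser, 2004; Tang and M\"uller, 2008). The closest earlier result is due to Chakraborty and Panaretos (2021). They prove identifiability, with nonparametric warps, when $X$ is a random multiple of one function, and they show by counterexamples that it can fail at rank two. Kneip and Ramsay (2008) and Wagner and Kneip (2019) register curves to a space of low dimension, a requirement that need not determine the warps. Models with several components for both amplitude and phase are nevertheless in common use (Tucker, Wu and Srivastava, 2013; Gervini and Carter, 2014).

We prove that the restriction to rank one can be removed when the warps also have finite rank. It suffices that the scores have a joint density and that the curves have no flat stretches. The true decomposition is then the only one of least total rank, even among competitors that satisfy no assumption at all. This leads to a consistent estimate with a rate of convergence. For shape-constrained data we obtain a dichotomy without any distributional condition: the linear and the intrinsic description both have finite rank only if there are finitely many shapes. These results complement the theorem of Chakraborty and Panaretos (2021), which allows warps of infinite rank; at higher amplitude rank such warps cannot be allowed (Section~\ref{sec:ex}).

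The proof starts from the fact that the moments of the graph of $Y$ are polynomials in the scores. The analogous fact for path signatures was used by Am\'endola, Friz and Sturmfels (2019), and by Pfeffer, Seigal and Sturmfels (2019) to recover paths from a known dictionary. Here the basis functions are unknown and only continuous. We show that wherever two decompositions slide against each other, the basis functions must trace an algebraic curve. The sliding then produces infinitely many automorphisms of a compact Riemann surface that fix three points, which is impossible.

Section~\ref{sec:model} sets up the decompositions and Section~\ref{sec:main} states the rigidity results. Estimation is treated in Section~\ref{sec:est}. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} contains a discussion. All proofs are in the Appendix.

\section{Decomposing Functional Data}\label{sec:model}

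A random function has \emph{finite rank} if it lies almost surely in a finite-dimensional affine subspace of $L^2([0,1])$. The smallest such subspace is its \emph{affine hull}. The dimension of the hull is the \emph{rank}, and coordinates in the hull are \emph{scores}. When second moments exist, the rank is the number of nonzero eigenvalues in the Karhunen--Lo\`eve expansion.

\subsection{Size and shape}

\begin{definition}\label{def:shape}
Shape component: for a trajectory $Y$ on $[0,1]$ that is, respectively, positive and integrable, or continuous and strictly increasing, or continuously differentiable, convex and not affine, the distribution with distribution function
\[
F(t)=\frac{\int_0^tY}{\int_0^1Y},\qquad F(t)=\frac{Y(t)-Y(0)}{Y(1)-Y(0)},\qquad F(t)=\frac{Y'(t)-Y'(0)}{Y'(1)-Y'(0)}.
\]
Its quantile function is denoted by $Q$.
\end{definition}

The first two cases are those of Kundu and M\"uller (2024), and the third applies their construction to $Y'$. The Wasserstein distance between shapes is the $L^2$ distance between quantile functions. Finite rank of $Q$ is therefore the exact form of a principal component model in Wasserstein space (Bigot et al., 2017).

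\subsection{Amplitude and phase}

Let $\cH$ be the group of increasing homeomorphisms of $[0,1]$, and let $Y$ be a random continuous function.

\begin{definition}
Decomposition: a random pair $(H,X)\in\cH\times C([0,1])$ with $Y=X\circ H^{-1}$. We write $\cW$ and $\cV$ for the affine hulls of the phase $H$ and the amplitude $X$, and $L$ and $K$ for their ranks. The total rank is $K+L$.
\end{definition}

A decomposition is a parametrization $s\mapsto(H(s),X(s))$ of the graph of $Y$. The linear approach uses $(\id,Y)$. For monotone data, the size-shape approach uses $H=Q$ and $X(s)=Y(0)+\{Y(1)-Y(0)\}s$. Two decompositions of the same $Y$ are related by
\begin{equation}\label{eq:gamma}
(H,X)=(\wt H\circ\gamma,\ \wt X\circ\gamma),\qquad \gamma=\wt H^{-1}\circ H.
\end{equation}
A nonrandom $\gamma$ only relabels the common time axis. The usual convention $\E H=\id$ removes this freedom.

\begin{definition}
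Regular decomposition: one for which $K$ and $L$ are finite, the $K+L$ scores have a joint Lebesgue density, and almost surely $X$ is constant on no interval.
\end{definition}

\section{Rigidity and Identifiability}\label{sec:main}

\subsection{Linear and intrinsic models under shape constraints}

\begin{thm}\label{thm:finite}
Let $V$ and $W$ be finite-dimensional subspaces of $L^2([0,1])$. Only finitely many probability distributions on $[0,1]$ have their distribution function in $V$ and their quantile function in $W$.
\end{thm}

\begin{cor}\label{cor:dich}
Let $Y$ be a random trajectory of one of the three types in Definition~\ref{def:shape}.
\begin{enumerate}[label=(\alph*)]
\item If $Y$ and $Q$ both have finite rank, the shape takes only finitely many values.
\item If no single shape has positive probability and one of $Y$ and $Q$ has finite rank, then for every $n$, $n$ independent copies of the other are almost surely linearly independent.
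\end{enumerate}
\end{cor}

Thus a single continuous mode of shape variation already requires infinitely many linear components. Theorem~\ref{thm:finite} also applies to global Fr\'echet regression (Petersen and M\"uller, 2019). If the regression quantile function is affine and nonconstant on an open set of predictor values, the corresponding trajectories span an infinite-dimensional space. No function-on-scalar linear model reproduces them, whatever finite set of transformed predictors it uses.

\subsection{Uniqueness of amplitude and phase}

We consider the following assumptions on a decomposition.
\begin{enumerate}[label=(A\arabic*)]
\item $H$ and $X$ have finite rank.
\item Almost surely, $X$ is constant on no interval.
\item The law of $(H,X)$ is absolutely continuous with respect to a product of two probability measures.
\item Almost surely, $H$ is an interior point of $\cH\cap\cW$ relative to $\cW$.
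\item The law of $H$ gives no mass to any proper affine subspace of $\cW$.
\end{enumerate}
Assumption (A3) holds under independence, and also under any dependence that has a density. Assumption (A4) holds when $H$ and $H^{-1}$ are Lipschitz, because all norms on a finite-dimensional space are equivalent. A regular decomposition satisfies all five assumptions; for (A4), note that $\cH\cap\cW$ is convex, so its boundary is a Lebesgue null set.

\begin{thm}\label{thm:rigid}
Let $(H,X)$ and $(\wt H,\wt X)$ be decompositions of the same $Y$, with $\gamma$ as in \eqref{eq:gamma}.
\begin{enumerate}[label=(\alph*)]
\item If both satisfy (A1)--(A4), then $\gamma$ has a discrete distribution.
\item If both satisfy (A1)--(A5), then $\gamma$ is nonrandom. It is the identity if $\E H=\E\wt H$.
\item Assumption (A3) can be dropped from (a) and (b) if almost surely no arc of the graph of $Y$ lies on an algebraic curve.
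\end{enumerate}
\end{thm}

\begin{cor}\label{cor:ident}
Among decompositions that satisfy (A1)--(A5) and have a given mean warp, the law of $Y$ determines the law of $(H,X)$. Moreover, $(H,X)$ is almost surely a measurable function of $Y$.
\end{cor}

In particular the law of $Y$ determines both ranks, both sets of eigenspaces and the decomposition of almost every individual curve. The next result puts no condition on the competing decomposition, which is what makes estimation possible.

\begin{thm}\label{thm:min}
Let $(H,X)$ be a regular decomposition of $Y$. Every decomposition $(\wt H,\wt X)$ of $Y$ has total rank at least $K+L$, with equality if and only if $\gamma$ in \eqref{eq:gamma} is nonrandom.
\end{thm}

For monotone data, suppose that $Q$ has finite rank and that its scores have a joint density with $Y(0)$ and $Y(1)$. By Theorem~\ref{thm:min}, the size-shape decomposition is then the unique most parsimonious decomposition of the population.

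\section{Estimation and Convergence}\label{sec:est}

\subsection{The minimum-rank estimate}

Let $(H_i,X_i)$, $i\geq1$, be independent copies of $(H,X)$, and let $Y_i=X_i\circ H_i^{-1}$. For $\Lambda\geq1$, let $\cH_\Lambda$ be the compact set of warps whose difference quotients lie in $[\Lambda^{-1},\Lambda]$.
\begin{enumerate}[label=(E\arabic*)]
\item $(H,X)$ is regular, $H\in\cH_\Lambda$ almost surely, $\E H=\id$ and $\E\|X\|_\infty^2<\infty$.
\item Preliminary estimates $\wh Y_i$ and numbers $0\leq\kappa_n\to0$ are available such that the event $\mathcal E_n=\{\max_{i\leq n}\|\wh Y_i-Y_i\|_\infty\leq\kappa_n\}$ has probability tending to one.
\end{enumerate}
For instance, let uniformly Lipschitz trajectories be measured at $N$ equidistant times with independent centered sub-Gaussian errors, where $\log(nN)/N\to0$. Bin averages of width $w$, as used by Kundu and M\"uller (2024), have bias $O(w)$. By a union bound their stochastic error is $O\{(\log(nN)/(Nw))^{1/2}\}$, uniformly over bins and subjects. So (E2) holds with $\kappa_n=C\{\log(nN)/N\}^{1/3}$.

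Among all $(h_i,x_i)\in\cH_\Lambda\times C([0,1])$, $i\leq n$, with
\begin{equation}\label{eq:feas}
\max_{i\leq n}\|x_i\circ h_i^{-1}-\wh Y_i\|_\infty\leq\kappa_n,
\end{equation}
choose a family that minimizes $\wh K+\wh L$, where $\wh K$ and $\wh L$ are the dimensions of the affine hulls of $\{x_i\}$ and $\{h_i\}$. Any measurable choice will do, and the choice is arbitrary if \eqref{eq:feas} has no solution. With $\bar h=n^{-1}\sum_ih_i$, put $\wh H_i=h_i\circ\bar h^{-1}$ and $\wh X_i=x_i\circ\bar h^{-1}$.

\begin{thm}\label{thm:cons}
Under (E1) and (E2), $P(\wh K=K,\ \wh L=L)\to1$ and
\[
n^{-1}\sum_{i=1}^n\bigl(\|\wh H_i-H_i\|_\infty+\|\wh X_i-X_i\|_\infty\bigr)=o_p(1).
\]
\end{thm}

\subsection{Rate of convergence}

For a rate we need one more assumption.
\begin{enumerate}[label=(E\arabic*),start=3]
\item $H$ and $X$ are almost surely continuously differentiable, and $P\{X'(s)\neq0\}>0$ for every $s\in[0,1]$.
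\end{enumerate}
Individual amplitudes may have peaks. What (E3) excludes is a time at which all amplitudes are stationary, since a small change of the warp there has no first-order effect on the curves.

\begin{thm}\label{thm:rate}
Under (E1)--(E3), for every $\varepsilon>0$ there is a constant $C$ such that, with probability tending to one, there is a common warp $g_n\in\cH$ for which
\[
\|\wh H_i\circ g_n-H_i\|_\infty+\|\wh X_i\circ g_n-X_i\|_\infty\leq C\kappa_n
\]
holds for at least $(1-\varepsilon)n$ of the subjects.
\end{thm}

Separating amplitude from phase thus costs only a constant factor over recovering the curves. The case $\kappa_n=0$ is included: from sufficiently many noise-free curves, the spaces $\cV$ and $\cW$ are recovered exactly, up to a common warp.

\section{Examples}\label{sec:ex}

A typical regular model has $X=\mu+\sum_{k\leq K}a_k\phi_k$ and $H(s)=s+\sum_{l\leq L}b_l\sin(l\pi s)$. Here $\mu$ and the $\phi_k$ are continuous, the $\phi_k$ are linearly independent, $\phi_1$ is constant on no interval, and $(a,b)$ has any density supported on $\{\sum_ll\pi|b_l|\leq1/2\}$.

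To see the role of the assumptions, let $G(t)=t+bt(1-t)$ with $b$ uniform on $(-1/2,1/2)$. The second and third examples below are in the spirit of the counterexamples of Chakraborty and Panaretos (2021).

\emph{Both ranks must be finite.} The trajectory $Y=G$ has the regular decomposition $(\id,G)$ and also the decomposition $(G^{-1},\id)$. Likewise $Y=G^{-1}$ has the decompositions $(G,\id)$ and $(\id,G^{-1})$. In each case only one component of the second decomposition has infinite rank. The first case also shows that finite rank must be imposed on $H$, which plays the role of the quantile function, and not on $H^{-1}$.

\emph{Singular dependence.} Let $a$ be uniform on $(1,2)$ and independent of $b$. Then $Y(t)=at$ has the decompositions $(\id,a\,\id)$ and $(G,aG)$. The second satisfies every assumption except (A3).

\emph{Degenerate warps.} If $H$ takes two smooth values and $X=\id$, then $(\id,Y)$ also has finite rank. So (A5) is needed to pass from (a) to (b) in Theorem~\ref{thm:rigid}.

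\emph{Flat stretches.} A warp that acts only inside an interval on which $X$ is constant leaves $Y$ unchanged, so (A2) is needed.

\section{Discussion}\label{sec:disc}

For populations of finite rank, the choice between linear and intrinsic modeling is decided by the law of the trajectories, and so is the division of variation into amplitude and phase. Wasserstein averaging preserves several nonparametric classes of shapes, such as the log-concave distributions (Zobel and Munk, 2026). Theorem~\ref{thm:finite} shows that on a compact interval it preserves no family with more than one member that lies in a finite-dimensional space of measures.

Several questions remain open. The constants in Theorem~\ref{thm:rate} come from compactness and are not explicit, and we do not claim that the rate is minimax. The minimum-rank estimate solves a nonconvex problem, and we have not studied its computation. Sparse designs, ranks that grow with $n$, and warps that do not fix the endpoints are not covered. It would also be of interest to know whether the number of distributions in Theorem~\ref{thm:finite} is bounded in terms of the two dimensions.

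\appendix

\section{Auxiliary results}

\subsection{Standard facts}

A set in $\R^m$ is semialgebraic if it is a finite Boolean combination of sets defined by polynomial equations and inequalities. Facts (F1)--(F3) are in Bochnak, Coste and Roy (1998, Chapters 2 and 9). Facts (F4) and (F5) are classical; see Miranda (1995).
\begin{enumerate}[label=(F\arabic*)]
\item A semialgebraic set $S$ is a finite disjoint union of \emph{cells}, that is, connected semialgebraic real-analytic submanifolds. Its closure and its projections are semialgebraic of no larger dimension, and $\dim(\overline S\setminus S)<\dim S$. If $S\subset\R\times\R^m$ has fibres of dimension at most $e$ over $\R$, then $\dim S\leq e+1$. If $\dim S\leq1$, then $S$ lies on finitely many irreducible complex algebraic curves.
\item If $p\in\overline S$, there is a continuous semialgebraic path $p_\tau$, $\tau\in[0,1]$, with $p_0=p$ and $p_\tau\in S$ for $\tau>0$.
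\item The critical values of a linear map from a cell to $\R^k$ form a semialgebraic set of dimension less than $k$.
\item An irreducible algebraic curve $A\subset\mathbb C^m$ has an associated compact Riemann surface. The coordinates are meromorphic on it and identify it with $A$ outside finite sets. If a linear map is nonconstant on $A$, the Zariski closure of its image is an irreducible curve, and all but finitely many points of that curve have the same positive number of preimages. If this number is one, the map induces an isomorphism of the two Riemann surfaces.
\item A compact Riemann surface has only finitely many automorphisms that fix three given distinct points.
\end{enumerate}

\subsection{Two lemmas}

For continuous $X$, continuous $H$ of bounded variation and integers $p,q\geq0$, put
\[
m_{pq}(H,X)=\int_0^1H^pX^q\,dH.
\]

\begin{lemma}\label{lem:mom}
On finite-dimensional spaces of such functions, each $m_{pq}$ is a polynomial. For $H,\wt H\in\cH$, one has $X\circ H^{-1}=\wt X\circ\wt H^{-1}$ if and only if $m_{pq}(H,X)=m_{pq}(\wt H,\wt X)$ for all $p,q$.
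\end{lemma}

\begin{proof}
The first claim follows by expanding in bases. For $H\in\cH$ and $Y=X\circ H^{-1}$, substitution gives $m_{pq}(H,X)=\int t^pY(t)^q\,dt$. The values with $q=1$ already determine $Y$.
\end{proof}

\begin{lemma}\label{lem:inv}
Let $V$ be a finite-dimensional space of continuous functions on a compact interval, and let some $f\in V$ be constant on no subinterval. If $g$ is an increasing homeomorphism of the interval with $V\circ g\subset V$, then $g=\id$.
\end{lemma}

\begin{proof}
Otherwise let $J$ be a component of $\{s:g(s)\neq s\}$. On $J$ the iterates $g^n$ converge pointwise to an endpoint of $J$. The functions $f\circ g^n$ are bounded in $V$, so a subsequence converges uniformly, and its limit is constant on $J$. But each $f\circ g^n$ has the same positive oscillation on $J$ as $f$.
\end{proof}

\subsection{The main step}

Call $\theta=(H,X,\wt H,\wt X)$ a \emph{coincidence} if $H,\wt H\in\cH$, the functions $X,\wt X$ are continuous, and $X\circ H^{-1}=\wt X\circ\wt H^{-1}$. Write $Z=(H,X)$, $\wt Z=(\wt H,\wt X)$ and $\gamma_\theta=\wt H^{-1}\circ H$, so that $Z=\wt Z\circ\gamma_\theta$. Both $\gamma_\theta$ and its inverse depend continuously on $\theta$ in the uniform norm.

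\begin{prop}\label{prop:main}
Let $W,V,\wt W,\wt V\subset C([0,1])$ be finite-dimensional. Let $\theta$ be a random element of a semialgebraic set of coincidences in $W\times V\times\wt W\times\wt V$. Suppose either that $Z$ and $\wt Z$ both satisfy (A2) and (A3), or that almost surely no arc of $Z([0,1])$ lies on an algebraic curve. Then $\gamma_\theta$ has a discrete distribution.
\end{prop}

\begin{proof}
Suppose not. The hypotheses are preserved by conditioning on an event of positive probability. We may therefore assume that the law of $\gamma_\theta$ has no atoms, and this too is preserved by further conditioning.

\smallskip\noindent\emph{Step 1: reductions.}
A finite measure on a finite-dimensional vector space is a countable sum of mutually singular measures, each carried by a linear subspace and vanishing on all proper subspaces of it. Indeed, the subspaces of least dimension with positive mass intersect in null sets, so they are countable in number; remove them and repeat. Under (A3), after conditioning and shrinking the four spaces, we may thus assume that
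\begin{equation}\label{eq:gen}
\mathrm{law}(H,X)\ll\mu\otimes\nu,\quad\text{where $\mu$ and $\nu$ vanish on proper subspaces of $W$ and $V$,}
\end{equation}
and likewise for $(\wt H,\wt X)$.

In either case, choose a semialgebraic set $M$ of coincidences that has positive probability and least possible dimension. By (F1) we can take $M$ to be a cell. Condition on $\theta\in M$.

For fixed $s$ and $\tilde s$, the equation $\gamma_\theta(s)=\tilde s$ says that $H(s)=\wt H(\tilde s)$, which is linear in $\theta$. Since $M$ is connected and analytic, it holds either on all of $M$ or on a nowhere dense subset of smaller dimension, and such a subset has probability zero. Let $O$ be the set of $s$ for which $\gamma_\theta(s)$ is not constant on $M$. Then $O$ is open and nonempty, and
\begin{equation}\label{eq:noatom}
\text{for $s\in O$, the law of $\gamma_\theta(s)$ has no atoms.}
\end{equation}
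The set $\wt O=\gamma_\theta(O)$ does not depend on $\theta$ and plays the same role for $\gamma_\theta^{-1}$.

Let $\Gamma(s)\in W^*\times V^*$ be the pair of evaluation functionals at $s$, and define $\wt\Gamma$ similarly. These curves are nonrandom, continuous and injective. We regard $Z$ also as a linear map from $W^*\times V^*$ to $\R^2$, so that $Z(\Gamma(s))=Z(s)$.

\smallskip\noindent\emph{Step 2: the graph is algebraic where $\gamma_\theta$ moves.}
Fix an open interval $I_0\subset O$. Let $d$ be the least dimension of a semialgebraic set $B$ that contains $\Gamma(I)$ for some open interval $I\subset I_0$. We may take $B$ to be a cell. Indeed, some subarc of $\Gamma(I)$ lies in the closure of one cell of $B$, and by minimality a smaller subarc avoids the closure of the frontier of that cell.

We claim that for all $\theta_0\in M$ and $s_0\in I$, the map $Z_{\theta_0}:B\to\R^2$ has rank at most one at $\Gamma(s_0)$. Suppose that the rank is two, and put $\tilde s=\gamma_{\theta_0}(s_0)$. By (F2) there is a continuous semialgebraic path $\theta_\tau$ in $M$ with $\gamma_{\theta_\tau}(s_0)\neq\tilde s$ for $\tau>0$. For a small ball $U$ around $\Gamma(s_0)$ and a small $\tau_1>0$, the maps $Z_{\theta_\tau}$ with $\tau\leq\tau_1$ are submersions on $B\cap U$. The semialgebraic set
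\[
\bigl\{(\tau,p)\in[0,\tau_1]\times(B\cap U):\ Z_{\theta_\tau}(p)=\wt Z_{\theta_\tau}(\tilde s)\bigr\}
\]
therefore has fibres of dimension at most $d-2$ over $\tau$. Its projection to $B$ has dimension at most $d-1$. For small $\tau$ this projection contains $\Gamma(s_\tau)$, where $s_\tau=\gamma_{\theta_\tau}^{-1}(\tilde s)$. Since $s_\tau$ is continuous and differs from $s_0$ for $\tau>0$, the projection contains a subarc of $\Gamma(I)$. This contradicts the choice of $d$ and proves the claim.

By (F3), $Z_\theta(I)$ lies in a semialgebraic set of dimension at most one, for every $\theta\in M$. Under the second hypothesis of the proposition this is already a contradiction. From now on we assume (A2) and \eqref{eq:gen}.

\smallskip\noindent\emph{Step 3: the curve $\Gamma$ is algebraic there.}
Consider the points of $B$ whose tangent space projects to zero in $V^*$. By (F3), applied to each coordinate, they have a finite image in $V^*$. The same holds for $W^*$. Neither component of $\Gamma$ is constant on an interval, so the preimages of these finite sets are nowhere dense in $I$. Hence at some point of $\Gamma(I)$ the tangent space of $B$ has nonzero projections to both factors. It then contains a vector $\xi=(\xi_W,\xi_V)$ with $\xi_W\neq0$ and $\xi_V\neq0$.

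For any other tangent vector $\zeta$ at this point, Step 2 gives
\[
\xi_W(H)\,\zeta_V(X)-\zeta_W(H)\,\xi_V(X)=0\quad\text{almost surely.}
\]
By \eqref{eq:gen} and Fubini's theorem, a nonzero bilinear form in $(H,X)$ is almost surely nonzero. So $\xi_W\otimes\zeta_V=\zeta_W\otimes\xi_V$, and $\zeta$ is a multiple of $\xi$. Thus $d=1$. After shrinking $I$, the arc $\Gamma(I)$ lies on an irreducible algebraic curve $A$ in the complexification of $W^*\times V^*$.

By symmetry, every open interval in $\wt O$ contains an interval $\wt I$ with rational endpoints such that $\wt\Gamma(\wt I)$ lies on an irreducible curve $\wt A$. There are countably many such intervals. After conditioning, we may therefore fix $\wt I$ and $\wt A$ with $\wt I\subset\gamma_\theta(I)$ almost surely.

\smallskip\noindent\emph{Step 4: the projection $Z$ loses nothing.}
Fix a point $p=(p_W,p_V)$. We show that
\begin{equation}\label{eq:sep}
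\text{almost surely, no $q\in A$ with $q\neq p$ satisfies $Z(q)=Z(p)$.}
\end{equation}
The exceptional set of $(H,X)$ is semialgebraic, hence measurable. Only finitely many $q\in A$ have $q_V=p_V$. For each of them with $q\neq p$, the condition $q_W(H)=p_W(H)$ defines a proper subspace of $W$, which is $\mu$-null. Next, $\mu$-almost every $H$ is nonconstant on $A$, so only finitely many $q\in A$ satisfy $q_W(H)=p_W(H)$. For each of these with $q_V\neq p_V$, the condition $q_V(X)=p_V(X)$ defines a $\nu$-null subspace. Fubini's theorem gives \eqref{eq:sep}.

Fix a realization $\theta$ for which \eqref{eq:sep} holds at $p=\Gamma(s)$ for all rational $s$, and for which the same is true of $\wt Z$, $\wt\Gamma$ and $\wt A$. The Zariski closures of $Z(A)$ and $\wt Z(\wt A)$ are irreducible plane curves that share the infinite set $\wt Z(\wt I)$. They are therefore the same curve $D$. Infinitely many points of $D$ have exactly one preimage in $A$, and likewise in $\wt A$. Let $S$ and $\wt S$ be the compact Riemann surfaces of $A$ and $\wt A$, which are nonrandom. By (F4) there is an isomorphism
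\[
g_\theta:S\to\wt S\quad\text{with}\quad Z=\wt Z\circ g_\theta .
\]

Let $T\supset I$ be the interior of $\{s:\Gamma(s)\in A\}$, and define $\wt T$ similarly. These sets are nonrandom. We claim that $T$ is also the interior of $\{s:Z(s)\in D\}$. One inclusion is clear. Conversely, if $Z(s)\in D$ on an interval, then $Z(s)\in Z(A)$ for all but finitely many $s$ in it. For rational such $s$, \eqref{eq:sep} gives $\Gamma(s)\in A$, and continuity extends this to the whole interval. The same argument applies to $\wt T$. Since $Z=\wt Z\circ\gamma_\theta$, we conclude that
\begin{equation}\label{eq:conj}
\gamma_\theta(T)=\wt T,\qquad g_\theta(\Gamma(s))=\wt\Gamma(\gamma_\theta(s))\quad\text{for all but finitely many }s\in T.
\end{equation}

\smallskip\noindent\emph{Step 5: three marked points.}
Let $c_-\in S$ be a limit point of $\Gamma(s)$ as $s\to\inf T$ in $T$. Its coordinates are $\Gamma(\inf T)$, and by \eqref{eq:conj} the coordinates of $g_\theta(c_-)$ are $\wt\Gamma(\inf\wt T)$. Define $c_+$ in the same way from $\sup T$. Let $c_\infty$ be a pole of $H$, viewed as a nonconstant meromorphic function on $S$. Then $c_\infty$ is a pole of some coordinate of $S$. Its image $g_\theta(c_\infty)$ is a pole of $\wt H$, hence of some coordinate of $\wt S$.

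The three points are distinct, because $H$ takes different values at them. They lie in a nonrandom finite subset of $S$, and their images lie in a nonrandom finite subset of $\wt S$. By (F5), $g_\theta$ belongs to a nonrandom finite set. By \eqref{eq:conj} and continuity, $g_\theta$ determines $\gamma_\theta$ on $T$. So $\gamma_\theta(s)$ takes finitely many values for $s\in I$, contradicting \eqref{eq:noatom}.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:finite} and Corollary~\ref{cor:dich}}

Let $\cF$ be the set of pairs $(F,Q)\in V\times W$ that come from a distribution. Replace $V$ and $W$ by the spans of the functions that occur. Their elements are then bounded functions on $(0,1)$, right-continuous and left-continuous respectively.

\smallskip\noindent\emph{Step 1: $\cF$ is a real algebraic set.}
Consider the polynomial equations
\begin{equation}\label{eq:area}
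\int_0^1\frac{t^pF(t)^{q+1}}{q+1}\,dt+\int_0^1\frac{u^qQ(u)^{p+1}}{p+1}\,du=\frac1{(p+1)(q+1)},\qquad p,q\geq0.
\end{equation}
Put $\chi_F(t,u)=1_{\{0<t<1\}}\bigl(1_{\{0<u<F(t)\}}-1_{\{F(t)<u<0\}}\bigr)$. Then \eqref{eq:area} says that $\chi_F(t,u)+\chi_Q(u,t)$ has the same moments as the indicator of the unit square, and hence equals it almost everywhere. This is true for members of $\cF$.

Conversely, assume \eqref{eq:area}. Outside the square at most one of the two terms is nonzero, so $0\leq F,Q\leq1$ almost everywhere. Inside the square, $1_{\{u<F(t)\}}=1_{\{Q(u)\leq t\}}$ almost everywhere. Integration over $u$ shows that $F$ is a distribution function, and integration over $t$ shows that $Q$ is its quantile function. By Hilbert's basis theorem finitely many of the equations suffice. By (F1), $\cF$ is finite or contains an arc.

\smallskip\noindent\emph{Step 2: homeomorphisms.}
Suppose that $V,W\subset C([0,1])$, and add the equations $F(0)=Q(0)=0$ and $F(1)=Q(1)=1$. The resulting algebraic set consists exactly of the pairs with $F\in\cH$ and $Q=F^{-1}$. If it were infinite, it would carry a law without atoms. The coincidence $(\id,F,Q,\id)$ satisfies (A2), satisfies (A3) because each pair has a nonrandom member, and has $\gamma=F$. This contradicts Proposition~\ref{prop:main}. So the set is finite. By rescaling, the same holds for increasing homeomorphisms between any two given compact intervals.

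\smallskip\noindent\emph{Step 3: general distributions.}
By Step 1 it suffices to show that $\cF$ is countable. If it is not, take a counterexample with $\dim V+\dim W$ minimal. Then any proper subspace of $V$ or of $W$ accounts for only countably many members of $\cF$. Constancy on a given rational interval is a linear condition. So is continuity at one of the countably many points where some element of the space jumps. After discarding countably many members, all $F$ therefore have the same jump points and the same maximal open intervals of constancy, and likewise all $Q$.

Let $U$ be the set of points of $(0,1)$ near which $F$ is continuous and strictly increasing, and let $U'$ be the corresponding set for $Q$. These sets are the same for all remaining members. Each $F$ maps each component of $U$ homeomorphically onto one of the countably many components of $U'$. By Step 2, $F(t)$ has countably many possible values for each $t\in U$.

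The same is true at a jump point $t$, where $F(t)$ is an endpoint of a maximal interval of constancy of $Q$. It is also true in an interval of constancy, where $F(t)$ is $0$, $1$ or a jump point of $Q$. Points of these three kinds are dense, so evaluation at finitely many of them determines an element of $V$. Hence $\cF$ is countable, a contradiction. \qed

\smallskip
For Corollary~\ref{cor:dich}, note that in each case $F$ is a scalar multiple of the image of $Y$ under a fixed linear map. So for finite-dimensional $V_1$ and $W_1$, the event $\{Y\in V_1,\ Q\in W_1\}$ allows only finitely many shapes. This gives (a). In (b) it shows that the other function lies in any given finite-dimensional space with probability zero. Apply this to the span of the preceding copies. \qed

\subsection{Proof of Theorem~\ref{thm:rigid} and Corollary~\ref{cor:ident}}

The hulls $\cW$ and $\wt\cW$ are spanned by realizations, so they consist of continuous functions of bounded variation. Cover the relative interiors of $\cH\cap\cW$ and $\cH\cap\wt\cW$ by countably many balls contained in them. By Lemma~\ref{lem:mom} and Hilbert's basis theorem, the coincidences with $H$ and $\wt H$ in a given pair of balls, $X\in\cV$ and $\wt X\in\wt\cV$ form a semialgebraic set. By (A4), these sets together have probability one. Condition on each that has positive probability and apply Proposition~\ref{prop:main}. This proves (a), also under the hypothesis of (c).

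Now assume (A5), and let $\gamma_1$ be an atom of $\gamma$. With positive probability $H\in\wt\cW\circ\gamma_1$, so $\cW\subset\wt\cW\circ\gamma_1$. By symmetry equality holds. If $\gamma_2$ is also an atom, then $\cW=\cW\circ\gamma_1^{-1}\circ\gamma_2$. Lemma~\ref{lem:inv}, applied to the span of $\cW$, gives $\gamma_1=\gamma_2$. Finally $\E H=(\E\wt H)\circ\gamma$, and $\E\wt H$ is strictly increasing. This proves (b) and the rest of (c).

For the corollary, take two decompositions that give the same law of $Y$, and couple them to be conditionally independent given a common $Y$. By (b) they are almost surely equal. Applied to two copies of one decomposition, this shows that the conditional law of $(H,X)$ given $Y$ is a point mass. \qed

\subsection{Proof of Theorem~\ref{thm:min}}

Let $r=K+L$ and identify $\cW\times\cV$ with $\R^r$. We first show that
\begin{equation}\label{eq:jac}
\text{some $r$ of the polynomials $m_{pq}$ have a Jacobian that is not identically zero.}
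\end{equation}
Otherwise, let $r'<r$ be the largest dimension spanned by their gradients at any point. Choose $r'$ of them whose gradients are independent outside a null algebraic set. Cover the complement of that set by countably many coordinate boxes in which these polynomials are the first $r'$ coordinates. In each box, no $m_{pq}$ depends on the other coordinates. By Corollary~\ref{cor:ident} and Lemma~\ref{lem:mom}, there is a Borel set of probability one on which the moments determine the scores. It meets each fibre of each box in at most one point, so it is Lebesgue null. This contradicts regularity.

By \eqref{eq:jac}, the vector of these $r$ moments has a density on $\R^r$. Let $(\wt H,\wt X)$ have finite total rank $\tilde r$. The same vector is the image of its scores under a polynomial map $\R^{\tilde r}\to\R^r$. If $\tilde r<r$, the range of this map is null, which is impossible. If $\tilde r=r$, the map sends null sets to null sets, so the scores of $(\wt H,\wt X)$ have a density. This decomposition is then regular, and Theorem~\ref{thm:rigid}(b) shows that $\gamma$ is nonrandom. Conversely, a nonrandom $\gamma$ preserves both ranks. \qed

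\section{Proofs for Section~\ref{sec:est}}

Throughout, we fix an outcome for which the empirical law of $(H_i,X_i)$ converges weakly to the true law and the countably many strong laws used below hold. We consider only those $n$ for which $\mathcal E_n$ occurs. Since $P(\mathcal E_n)\to1$, it suffices to prove the claims along these $n$. On $\mathcal E_n$ the truth satisfies \eqref{eq:feas}, so
\begin{equation}\label{eq:basic}
\wh K+\wh L\leq K+L,\qquad \max_{i\leq n}\|x_i-Y_i\circ h_i\|_\infty\leq2\kappa_n .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:cons}}

Since $\cH_\Lambda$ is compact, the empirical laws of $(H_i,X_i,h_i)$ are tight. By \eqref{eq:basic}, any subsequence has a further subsequence along which $(\wh K,\wh L)$ equals a constant $(K',L')$ and the empirical law of $(H_i,X_i,h_i,x_i)$ converges. The limit is the law of some $(H,X,\wt H,\wt X)$ with $\wt X=Y\circ\wt H$.

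Affine dependence of $K'+2$ functions is a closed condition. So $K'+2$ independent copies of $\wt X$ are almost surely affinely dependent, and $\wt X$ has rank at most $K'$. Similarly $\wt H$ has rank at most $L'$. Theorem~\ref{thm:min} gives $(K',L')=(K,L)$ and $\wt H=H\circ g$ for a nonrandom $g\in\cH$. Then $\bar h\to\E\wt H=g$ uniformly, and
\[
n^{-1}\sum_i\|\wh H_i-H_i\|_\infty\leq n^{-1}\sum_i\|h_i-H_i\circ g\|_\infty+\Lambda\|\bar h-g\|_\infty\to0 .
\]

Let $\omega_i$ be the modulus of continuity of $Y_i$. For rational $\eta>0$,
\[
\|\wh X_i-X_i\|_\infty\leq2\kappa_n+\omega_i(\eta)+2\|Y_i\|_\infty1_{\{\|\wh H_i-H_i\|_\infty>\eta\}}.
\]
The average of the last term tends to zero by the Cauchy--Schwarz inequality. The average of $\omega_i(\eta)$ tends to $\E\omega_1(\eta)$, which tends to zero with $\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

As in the theory of frameworks (Asimow and Roth, 1978), we first rule out infinitesimal motions of a finite configuration and then deduce local stability.

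Let $W_0$ and $V_0$ be the linear spaces parallel to $\cW$ and $\cV$. Denote the scores by $z=(a,b)$ and the corresponding functions by $X_a$ and $H_b=\id+\sum_lb_l\psi_l$, where $\psi_1,\dots,\psi_L$ is a basis of $W_0$. All these functions are continuously differentiable, and elements of $W_0$ vanish at $0$ and $1$.

\begin{lemma}\label{lem:crit}
Let $\omega:\R^L\to W_0$ be a polynomial map such that, for every $b$, the function $\omega(b)$ vanishes at each zero of $H_b'$. Then $\omega\equiv0$.
\end{lemma}

\begin{proof}
Assume $L\geq1$. On the open set $\Sigma$ of $\mathbf s\in(0,1)^L$ with $\det[\psi_l'(s_j)]\neq0$, the equations $H_b'(s_j)=0$, $j\leq L$, have a unique solution $b(\mathbf s)$, which is continuous in $\mathbf s$. If also $\det[\psi_l(s_j)]\neq0$, then $\omega(b(\mathbf s))=0$. The first determinant is the mixed partial derivative of the second, so the second is nonzero on a dense subset of $\Sigma$. Hence $\omega$ vanishes on $b(\Sigma)$. It remains to show that $b(\Sigma)$ is Zariski dense.

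Let $A$ be the Zariski closure of the curve $c(s)=[1:\psi_1'(s):\dots:\psi_L'(s)]$, $0<s<1$, in complex projective $L$-space. It is connected. It lies in no hyperplane, because the $\psi_l'$ are linearly independent and have integral zero. A general hyperplane $\{\ell=0\}$ contains no component of $A$, and by Bertini's theorem it cuts $A$ in a reduced subscheme (Jouanolou, 1983). If a linear form $\ell'$ vanishes on this intersection, then $\ell'/\ell$ is a regular function on the connected projective variety $A$, hence constant. So a general hyperplane is spanned by $L$ points of $A$.

The $L$-tuples of points of the curve $c$ are Zariski dense in $A^L$. The hyperplanes that they span are therefore Zariski dense among all hyperplanes. Those that avoid $[1:0:\dots:0]$ have coefficient vectors $(1,b(\mathbf s))$ with $\mathbf s\in\Sigma$.
\end{proof}

\noindent\emph{Step 1: infinitesimal motions.}
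Integration by parts shows that the derivative of $m_{pq}$ in a direction $(w,v)\in W_0\times V_0$ is $\int qH^pX^{q-1}(H'v-X'w)$. By \eqref{eq:jac}, the linear map $T_z(w,v)=H_b'v-X_a'w$ is injective for some $z$. Composing it with evaluation at $K+L$ suitable points gives a square matrix whose determinant $\Delta(z)$ is a nonzero polynomial.

Choose a compact set $\Theta$ of scores with probability greater than $1-\varepsilon/2$, on which $H_b\in\cH_\Lambda$ and $\Delta\neq0$, and which lies in the support of the law of the scores. Let $z_j=(a_j,b_j)$, $j\geq0$, be dense in $\Theta$. As $\Theta$ has positive Lebesgue measure, no nonzero polynomial vanishes at all $z_j$. Take $J_0$ so large that no nonzero function that is affine in $a$ and affine in $b$ vanishes at $z_0,\dots,z_{J_0}$. Among these indices, fix $L+1$ for which the $b_j$ are affinely independent and $K+1$ for which the $a_j$ are.

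Let $J\geq J_0$, and let $e=(e_j)_{j\leq J}$ be continuous functions that vanish at $0$ and $1$, with $e_0=0$. Let $\alpha(b)$ be the affine function of $b$, with values in $C([0,1])$, that equals $H_{b_j}'e_j$ at the $L+1$ chosen points. Define $\beta(a)$ in the same way from $X_{a_j}'e_j$. Put
\[
\cL e=(w_j,v_j)_{j\leq J},\qquad w_j=H_{b_j}'e_j-\alpha(b_j),\quad v_j=X_{a_j}'e_j-\beta(a_j).
\]
Call $e$ a \emph{motion} if $(w_j,v_j)\in W_0\times V_0$ for all $j$.

The operator $\cL$ acts pointwise through a matrix that is continuous in $s$. If $(\cL e)(s)=0$, then $X_a'(s)\alpha(b)(s)=H_b'(s)\beta(a)(s)$ at every $z_j$, hence for all $(a,b)$. By (E3) we can choose $a$ with $X_a'(s)\neq0$. Then $e_j(s)=\beta(a)(s)/X_a'(s)$ for every $j$, so $e_j(s)=e_0(s)=0$. By compactness of $[0,1]$,
\begin{equation}\label{eq:below}
\|e\|_\infty\leq C\|\cL e\|_\infty .
\end{equation}
In particular, the motions form a finite-dimensional space. Moreover, a motion is determined by $(e_j)_{j\leq J_0}$. For if these vanish, then $\alpha=\beta=0$, so $T_{z_j}(w_j,v_j)=0$ and $e_j=0$ for every $j$. This argument applies to any further points of $\Theta$.

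\smallskip\noindent\emph{Step 2: for some $J$ the only motion is zero.}
Otherwise the restrictions of the motions to $j\leq J_0$ form a decreasing chain of nonzero finite-dimensional spaces. A nonzero element of their intersection gives a nonzero motion $(e_j)_{j\geq0}$ of the infinite sequence. At each $z_j$, the pair $(w_j,v_j)$ solves $T_z(w,v)=X_a'\alpha(b)-H_b'\beta(a)$. Cramer's rule gives polynomial maps $\bar w$ and $\bar v$, with values in $W_0$ and $V_0$, such that $(w_j,v_j)=(\bar w,\bar v)(z_j)/\Delta(z_j)$. The polynomial identity
\begin{equation}\label{eq:poly}
X_a'\{\Delta(z)\alpha(b)+\bar w(z)\}=H_b'\{\Delta(z)\beta(a)+\bar v(z)\}
\end{equation}
holds at all $z_j$, hence for all $z$.

If $H_b'(s)=0$, the bracket on the left of \eqref{eq:poly} vanishes at $s$ for all $a$, because $X_a'(s)$ is a nonzero polynomial in $a$. So for any $a$ and $a^*$, Lemma~\ref{lem:crit} applies to
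\[
\omega(b)=\Delta(a^*,b)\,\bar w(a,b)-\Delta(a,b)\,\bar w(a^*,b).
\]
It shows that $\bar w/\Delta$ does not depend on $a$. Setting $b=b_j$ in \eqref{eq:poly} now gives $X_a'e_j-\beta(a)\in V_0$ whenever $\Delta(a,b_j)\neq0$, and by continuity for all $a$. Subtract the case $j=0$. We find that the span $V$ of $\cV$ is invariant under $f\mapsto e_jf'$.

Suppose that $(s_1,s_2)$ is a component of $\{e_j\neq0\}$, and choose $a$ with $X_a'(s_1)\neq0$. The function $X_a'e_j\in V_0$ is continuously differentiable and vanishes at $s_1$, so $e_j(s)=O(|s-s_1|)$. The same holds at $s_2$. The flow of $e_j$ on $(s_1,s_2)$ thus exists for all times, and its time-one map extends to an increasing homeomorphism $g\neq\id$ of $[s_1,s_2]$. Along the flow, a basis of $V$ solves a linear differential system with constant coefficients. Hence $V\circ g\subset V$ on $[s_1,s_2]$, contradicting Lemma~\ref{lem:inv}. So all $e_j$ vanish, and Step 2 follows.

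Fix such a $J$ and discard the later $z_j$. By Step 1, there is still no nonzero motion after adjoining an arbitrary point of $\Theta$ as $z_{J+1}$.

\smallskip\noindent\emph{Step 3: local stability.}
We claim that there are $\eta>0$ and $C$ with the following property. Let $(H_j^*,X_j^*)$, $j\leq J+1$, be elements of the model with scores $z_j^*\in\Theta$ and trajectories $Y_j^*$, where $|z_j^*-z_j|\leq\eta$ for $j\leq J$. Let $h_j\in\cH$ and $x_j\in C([0,1])$ have affine hulls of dimensions at most $L$ and $K$. Suppose that
\[
h_0=H_0^*,\qquad \delta:=\max_j\|h_j-H_j^*\|_\infty\leq\eta,\qquad \max_j\|x_j-Y_j^*\circ h_j\|_\infty\leq\kappa .
\]
Then $\delta\leq C\kappa$.

If not, there is a sequence of such configurations with $\eta\to0$, $\delta>0$ and $\kappa/\delta\to0$, and we may assume that $z_{J+1}^*$ converges to some $z_{J+1}\in\Theta$. Put $e_j=(h_j-H_j^*)/(\delta H_{b_j}')$. These functions vanish at $0$ and $1$, $e_0=0$, and $\|e\|_\infty$ lies between $\Lambda^{-1}$ and $\Lambda$. The derivatives of the $Y_j^*$ converge uniformly to continuous limits, so
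\[
(x_j-X_j^*)/\delta=X_{a_j}'e_j+o(1)\quad\text{uniformly.}
\]

Write $H_j^*=\sum_l\lambda_{jl}^*H_l^*$ as an affine combination over the $L+1$ chosen indices. The coefficients converge to the barycentric coordinates of $b_j$. The chosen $h_l$ are eventually affinely independent, so the rank constraint gives an affine combination $h_j=\sum_l\lambda_{jl}h_l$ with $\lambda_{jl}-\lambda_{jl}^*=O(\delta)$. Then
\[
\frac{h_j-H_j^*}{\delta}-\sum_l\lambda_{jl}^*\,\frac{h_l-H_l^*}{\delta}=\sum_l\frac{\lambda_{jl}-\lambda_{jl}^*}{\delta}\,h_l .
\]
The left side is $w_j+o(1)$. On the right, the coefficients are bounded and sum to zero, so a subsequence converges uniformly to an element of $W_0$. The same argument applies to the amplitudes. Hence $\cL e$ converges along a subsequence, and every pair in its limit lies in $W_0\times V_0$. By \eqref{eq:below}, $e$ converges uniformly to a nonzero motion. This contradicts Step 2.

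\smallskip\noindent\emph{Step 4: conclusion.}
Call subject $i$ good if its scores lie in $\Theta$ and $\|\wh H_i-H_i\|_\infty\leq\eta/(1+\Lambda^4)$. By the proof of Theorem~\ref{thm:cons}, for large $n$ the ranks are correct and at least $(1-\varepsilon)n$ subjects are good. We may assume from the outset that every relatively open nonempty subset of $\Theta$ has positive probability, by replacing $\Theta$ with the support of the law restricted to it. Then for large $n$ and each $j\leq J$ there is a good subject $i_j$ with scores within $\eta$ of $z_j$.

Put $g_n=\wh H_{i_0}^{-1}\circ H_{i_0}$. Since every $\wh H_i$ lies in $\cH_{\Lambda^2}$, each good subject satisfies $\|\wh H_i\circ g_n-H_i\|_\infty\leq\eta$. Apply Step 3, with $\kappa=2\kappa_n$, to the estimates composed with $g_n$, for the subjects $i_0,\dots,i_J$ and any further good subject $i$. This gives $\|\wh H_i\circ g_n-H_i\|_\infty\leq2C\kappa_n$. The bound for $\wh X_i\circ g_n$ follows from \eqref{eq:basic}, because trajectories with scores in $\Theta$ are uniformly Lipschitz. \qed

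\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Am\'endola, C., Friz, P. and Sturmfels, B. (2019). Varieties of signature tensors. \emph{Forum of Mathematics, Sigma} 7, e10.

Asimow, L. and Roth, B. (1978). The rigidity of graphs. \emph{Transactions of the American Mathematical Society} 245, 279--289.

Bigot, J., Gouet, R., Klein, T. and L\'opez, A. (2017). Geodesic PCA in the Wasserstein space by convex PCA. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 53, 1--26.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

Chakraborty, A. and Panaretos, V. M. (2021). Functional registration and local variations: identifiability, rank, and tuning. \emph{Bernoulli} 27, 1103--1130.

Gervini, D. and Carter, P. A. (2014). Warped functional analysis of variance. \emph{Biometrics} 70, 526--535.

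Gervini, D. and Gasser, T. (2004). Self-modelling warping functions. \emph{Journal of the Royal Statistical Society B} 66, 959--971.

Hsing, T. and Eubank, R. (2015). \emph{Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators}. Wiley.

Jouanolou, J.-P. (1983). \emph{Th\'eor\`emes de Bertini et applications}. Birkh\"auser.

Kneip, A. and Gasser, T. (1992). Statistical tools to analyze data representing a sample of curves. \emph{Annals of Statistics} 20, 1266--1305.

Kneip, A. and Ramsay, J. O. (2008). Combining registration and fitting for functional models. \emph{Journal of the American Statistical Association} 103, 1155--1165.

Kundu, P. and M\"uller, H.-G. (2024). Decomposition-based intrinsic modeling of shape-constrained functional data. arXiv:2406.12817.

Liu, X. and M\"uller, H.-G. (2004). Functional convex averaging and synchronization for time-warped random curves. \emph{Journal of the American Statistical Association} 99, 687--699.

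Marron, J. S., Ramsay, J. O., Sangalli, L. M. and Srivastava, A. (2015). Functional data analysis of amplitude and phase variation. \emph{Statistical Science} 30, 468--484.

Miranda, R. (1995). \emph{Algebraic Curves and Riemann Surfaces}. American Mathematical Society.

Panaretos, V. M. and Zemel, Y. (2016). Amplitude and phase variation of point processes. \emph{Annals of Statistics} 44, 771--812.

Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Annals of Statistics} 47, 691--719.

Pfeffer, M., Seigal, A. and Sturmfels, B. (2019). Learning paths from signature tensors. \emph{SIAM Journal on Matrix Analysis and Applications} 40, 394--416.

Tang, R. and M\"uller, H.-G. (2008). Pairwise curve synchronization for functional data. \emph{Biometrika} 95, 875--889.

Tucker, J. D., Wu, W. and Srivastava, A. (2013). Generative models for functional data using phase and amplitude separation. \emph{Computational Statistics \& Data Analysis} 61, 50--66.

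Wagner, H. and Kneip, A. (2019). Nonparametric registration to low-dimensional function spaces. \emph{Computational Statistics \& Data Analysis} 138, 49--63.

Zobel, M. and Munk, A. (2026). Structure preservation of 2-Wasserstein barycenters on the real line with applications to log-concave distributions. arXiv:2611.30633.

\endgroup
\end{document}
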